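# Sharp Thresholds for Learned Prototypes on Long-tailed Data in the Unconstrained Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with normalized features can either learn its class prototypes or anchor them at a regular simplex. We determine when learning them fails under class imbalance. All results concern global minimizers of the softmax loss with scale $s$, for $k$ classes and unconstrained unit features of dimension at least $k-1$.

Let $k\to\infty$ with $s$ proportional to $\log k$, and suppose that the largest class exceeds the average size by a factor $k^{o(1)}$. Then all but $o(k)$ classes obey a margin law. A class whose frequency $\pi_y$ is polynomially larger than $e^{-s}$ has margin $1+\log(k\pi_y)/s+o(1)$. Classes polynomially rarer than $1/(e^s+k)$ collapse to one point, and no choice of penalizing per-class margins prevents this. Under a Zipf law with exponent $a\ge1$, the critical scale for fitting almost all classes with confidence is $\sqrt{1+(a-1)^2}\,\log k$.

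We also prove two finite results, for $k\ge 3$ and arbitrary class sizes with imbalance ratio $\rho$. A scale of $\log(k\rho)+O(1)$ fits every class. Penalizing margins can recover the simplex exactly if and only if $\rho<1+e^{sk/(k-1)}/(k-1)$.

## 1 Introduction

Many methods for long-tailed recognition place features and class prototypes on the unit sphere and apply the softmax loss at a fixed scale $s$. On balanced data, the optimal prototypes form a regular simplex, which maximizes the minimal sample margin. Zhou et al. (2022) observed that on imbalanced data the rare classes are squeezed together instead. They proposed *prototype-anchored learning* (PAL), which fixes the prototypes at the simplex, and proved that it keeps the largest margin for any class sizes. Their analysis leaves two questions open.

**When does learning the prototypes fail?** The guarantee for PAL says nothing about the method it replaces. Known thresholds for minority collapse concern other regularizers and, mostly, two class sizes. Long-tailed benchmarks have a whole range of sizes, decaying exponentially or like a power.

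**Can per-class margins replace anchoring?** Losses such as LDAM (Cao et al., 2019) demand larger margins from rare classes. Zhou et al. note that nothing guarantees a balanced geometry under such losses, but they do not decide whether some choice of margins provides one.

We answer both questions for global minimizers with unconstrained unit features in dimension at least $k-1$. The optimality conditions describe a flow of softmax probability between classes. We show that a large head presses on almost every prototype with a force of order $e^{-s}$, up to subpolynomial factors, when $s\ge\log k$. A class resists with its own loss gradient, which is at most its frequency. Balancing the two gives its margin, and a class that cannot supply enough force collapses.

Our main contributions are as follows. The first two hold as $k\to\infty$ with $s$ proportional to $\log k$, for all but $o(k)$ classes.

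- When the largest class is within a factor $k^{o(1)}$ of the average, we determine the limiting margin of each class and the frequency at which collapse occurs (Theorem 4.2). This covers exponential imbalance, and step imbalance with a constant fraction of frequent classes.
- For Zipf frequencies, we find the critical scale for confident prediction in closed form (Theorem 4.4). For exponents above one, it is smaller than the logarithm of the inverse tail frequency.
- For arbitrary class sizes, we prove that a scale of $\log(k\rho)+O(1)$ fits every class (Theorem 4.1). Exponential imbalance shows that the leading term cannot be lowered.
- We characterize the per-class margins that recover the simplex, and the exact imbalance ratio up to which penalizing margins can do so (Theorem 4.5).

## 2 Related Works

### 2.1 Class-imbalanced Learning

Common remedies for imbalance include re-weighting (Cui et al., 2019), per-class margins (Cao et al., 2019), logit adjustment (Menon et al., 2021), and balancing the gradients received by the prototypes (Xie et al., 2023). Fixed simplex classifiers were analyzed by Zhou et al. (2022) and Yang et al. (2022). Wang et al. (2017) showed that a normalized classifier needs a scale of about $\log k$ to reach a small loss even on balanced data. We determine the additional scale that imbalance requires.

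### 2.2 Neural Collapse under Imbalance

Neural collapse (Papyan et al., 2020) is usually studied by treating features as free variables (Mixon et al., 2022; Fang et al., 2021). The balanced problem on the sphere is solved for $k\le d+1$ (Lu & Steinerberger, 2022; see also Yaras et al., 2022).

Fang et al. (2021) proved that minority prototypes merge as the imbalance ratio tends to infinity. Thrampoulidis et al. (2022) and Behnia et al. (2023) described the geometry for two class sizes under vanishing regularization. The closest work is that of Hong & Ling (2024), who found the exact collapse threshold for two class sizes under weight decay. Dang et al. (2023, 2024) treated arbitrary sizes under weight decay, for the squared loss and for cross-entropy with nonnegative features. On the sphere, Nguyen et al. (2026) gave sufficient conditions for minority collapse under contrastive losses.

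We borrow the semidefinite relaxation from Fang et al. and the use of its dual certificate from the later works. The difficulty here is that each unit-norm constraint has its own unknown multiplier, and distinct class sizes leave no symmetry to reduce the problem. To our knowledge, no sharp threshold was known for the normalized softmax loss under exponential or Zipf frequencies.

## 3 Preliminaries and Motivation

### 3.1 Preliminaries

There are $k\ge3$ classes with positive frequencies $\pi_1,\dots,\pi_k$ summing to one. The imbalance ratio is $\rho=\pi_{\max}/\pi_{\min}$. Prototypes $w_j$ and sample features $z$ are free unit vectors in $\mathbb R^d$, where $d\ge k-1$ throughout.

**Margin-based Loss.** For a scale $s>0$ and per-class margins $\alpha_y$, a sample of class $y$ has loss
$$
L_\alpha(z,y)=-\log\frac{e^{s w_y^\top z+\alpha_y}}{e^{s w_y^\top z+\alpha_y}+\sum_{j\ne y}e^{s w_j^\top z}} .
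$$
The case $\alpha=0$ is the normalized softmax loss. We call the margins *penalizing* if every $\alpha_y\le0$, as in LDAM. A *minimizer* is a global minimizer of the average loss over prototypes and features.

**Sample Margin.** Lemma 3.1 shows that in a minimizer all samples of class $y$ share one feature $z_y$. Define
$$
m_{yj}=(w_y-w_j)^\top z_y,\qquad \gamma_y=\min_{j\ne y}m_{yj},\qquad u_y=\log\sum_{j\ne y}e^{-sm_{yj}},
$$
and $\gamma_{\min}=\min_y\gamma_y$. The predicted probability of the true class is $p_y=1/(1+e^{u_y})$. With $\psi_y(u)=\log(1+e^{u-\alpha_y})$, the class loss is $\ell_y=\psi_y(u_y)$, and the objective is
$$
F=\sum_y\pi_y\ell_y .
$$

### 3.2 Theoretical Motivation

With anchored simplex prototypes, the optimal features are $z_y=w_y$ and every margin equals $\sigma:=k/(k-1)$ (Zhou et al., 2022). If $s=\beta\log k$, then $p_y\to1$ whenever $\beta>1$, whatever the class sizes. This is the benchmark for learned prototypes.

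Define the *outflow* of class $y$ and its *flow* to a class $j\ne y$ by
$$
\varphi_y=\pi_y\psi_y'(u_y),\qquad f_{yj}=\varphi_y e^{-sm_{yj}-u_y}.
$$
Then $\sum_{j\neq y} f_{yj}=\varphi_y\le\pi_y$. For $\alpha=0$, we have $\varphi_y=\pi_y(1-p_y)$ and $f_{yj}=\pi_yp_ye^{-sm_{yj}}$. Let $\Gamma$ be the matrix with $\Gamma_{yy}=\varphi_y$ and $\Gamma_{yj}=-f_{yj}$.

**Lemma 3.1 (The optimality condition for learned prototypes).** *In every minimizer, the features within each class coincide. No configuration of vectors of norm at most one, in any dimension, has smaller $F$. Moreover, there are positive numbers $\lambda_y,\mu_j$ such that*
$$
\lambda_yz_y=\sum_j\Gamma_{yj}w_j,\qquad \mu_jw_j=\sum_y\Gamma_{yj}z_y, \tag{1}
$$
$$
(\zeta^\top\Gamma\xi)^2\le\Big(\sum_y\lambda_y\zeta_y^2\Big)\Big(\sum_j\mu_j\xi_j^2\Big)\quad\text{for all }\zeta,\xi\in\mathbb R^k. \tag{2}
$$

The multiplier $\mu_j$ is the net force on prototype $j$. Our analysis bounds these forces from both sides.

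## 4 Learned Prototypes under Class Imbalance

### 4.1 Arbitrary Class Sizes

We begin with a guarantee that has no exceptional classes and no assumption on the frequencies.

**Theorem 4.1.** *There is an absolute constant $C_0\ge1$ such that, for $\alpha=0$, every minimizer and every class $y$ satisfy*
$$
1-p_y\le C_0\,k\,\frac{\pi_{\max}}{\pi_y}\,e^{-s}.
$$
*In particular, if $s\ge\log(2C_0k\rho)$, then every $p_y\ge1/2$ and $\gamma_{\min}\ge1-\log(2C_0k\rho)/s$.*

Comparing the total loss with that of the simplex gives only $k^2\rho$ in place of $k\rho$ in the worst case. We remove the extra factor by a maximum principle for the forces $\mu_j$. Our value of $C_0$ is very large, so the theorem identifies the order and is not a numerical prescription.

### 4.2 Exponential and Step Imbalance

The next result is our main theorem.

**Theorem 4.2 (The margin law).** *Fix $\beta,\delta>0$. Let $k\to\infty$ with $s=\beta\log k$ and $\pi_{\max}=k^{-1+o(1)}$. For any sequence of minimizers, the following hold uniformly outside a set of $o(k)$ classes.*

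*(a) If $\alpha=0$ and $\pi_y\ge k^{\delta}e^{-s}$, then $p_y\to1$ and*
$$
\gamma_y=1+\frac{\log(k\pi_y)}{s}+o(1).
$$

*(b) For any penalizing margins, including $\alpha=0$, any two classes $i,j$ with frequencies at most $k^{-\delta}/(e^s+k)$ satisfy*
$$
\|w_i-w_j\|\le k^{-\delta+o(1)}.
$$

Thus, when $\beta>1$, a typical class survives if its share of the data is well above $e^{-s}$ and collapses if it is well below. Extra feature dimensions do not help. Substituting the exponential profile of Cui et al. (2019) gives the following.

**Corollary 4.3.** *Fix $\beta,\theta>0$. Let $s=\beta\log k$, $\rho=k^\theta$ and $\pi_y\propto\rho^{-(y-1)/(k-1)}$. Put $x=y/k$ and $x_*=\max(\beta-1,0)/\theta$. As $k\to\infty$, for all but $o(k)$ classes:*

- *if $\alpha=0$ and $x<x_*$, then $\gamma_y=1-\theta x/\beta+o(1)$;*
- *under any penalizing margins, the prototypes with $x>x_*$ lie within $o(1)$ of one another, and $\gamma_y\le o(1)$.*

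For $0<x_*<1$, the transition is discontinuous. The margin decreases linearly to $1/\beta$ and then drops to at most $o(1)$. A constant fraction of the classes collapses whenever $\beta<1+\theta$, so the scale $\log(k\rho)$ in Theorem 4.1 is sharp to leading order.

### 4.3 Zipf Imbalance

Under a power law, a few classes may hold most of the data, and Theorem 4.2 no longer applies. The threshold changes form.

**Theorem 4.4 (The critical scale for Zipf frequencies).** *Fix $a,\beta>0$. Let $\pi_y\propto y^{-a}$, $\alpha=0$ and $s=\beta\log k$. Define*
$$
\beta_*=\sqrt{1+\max(a-1,0)^2}.
$$
*If $\beta\ne\beta_*$, there is $c=c(a,\beta)>0$ such that, for any sequence of minimizers as $k\to\infty$:*

*(a) if $\beta>\beta_*$, then $\frac1k\sum_y\ell_y\le k^{-c}$ for large $k$;*

*(b) if $\beta<\beta_*$, then $p_y\le k^{-c}$ for all but $o(k)$ classes.*

For $a>1$, the rarest frequency is of order $k^{-a}$, so Theorem 4.2 would suggest the threshold $\beta=a$. The true threshold is smaller because a small head can tilt its features away from the tail. It still exceeds the anchored threshold $\beta=1$. For $1<\beta<\beta_*$, anchoring fits every class with confidence tending to one, while learning gives almost every class a confidence tending to zero.

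### 4.4 Per-class Margins

**Theorem 4.5.** *For every $k\ge3$, $s>0$ and $\alpha\in\mathbb R^k$, the following are equivalent:*

1. *Some minimizer has the largest possible margin $\gamma_{\min}=\sigma$.*
2. *Every minimizer is a regular simplex with $z_y=w_y$.*
3. *There is a constant $c$ such that $e^{s\sigma+\alpha_y}+k-1=c\,\pi_y$ for all $y$.*

*Penalizing margins with these properties exist if and only if*
$$
\rho<1+\frac{e^{s\sigma}}{k-1}. \tag{3}
$$
*LDAM margins $\alpha_y=-C\pi_y^{-1/4}$ with $C>0$ never have these properties when there are at least four distinct class sizes.*

For exponential imbalance in the setting of Corollary 4.3, this gives a dichotomy. If $\theta<\beta-1$, suitable penalizing margins reproduce anchoring exactly for large $k$. If $\theta>\beta-1$, every choice of penalizing margins leaves a constant fraction of the classes collapsed.

**Remark.** The sign restriction matters. Condition 3 can be met for any $\rho$ if frequent classes receive positive $\alpha_y$, which acts like down-weighting them. Our negative results do not apply to re-weighting or re-sampling.

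## 5 Conclusion

We identified when learned prototypes fail on the sphere and when penalizing margins can repair them. The results describe global minimizers with unconstrained features and $d\ge k-1$. They do not describe training dynamics or test error. Theorems 4.2 and 4.4 are asymptotic, and Theorem 4.4 concerns confidence and does not assert that prototypes coincide. A single law for all frequency profiles, and the case $d<k-1$, are not covered here.

## References

- Behnia, T., Kini, G. R., Vakilian, V., and Thrampoulidis, C. On the implicit geometry of cross-entropy parameterizations for label-imbalanced data. *AISTATS*, 2023.
- Cao, K., Wei, C., Gaidon, A., Arechiga, N., and Ma, T. Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*, 2019.
- Cui, Y., Jia, M., Lin, T.-Y., Song, Y., and Belongie, S. Class-balanced loss based on effective number of samples. *CVPR*, 2019.
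- Dang, H., et al. Neural collapse in deep linear networks: From balanced to imbalanced data. *ICML*, 2023.
- Dang, H., et al. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU features model. *ICML*, 2024.
- Fang, C., He, H., Long, Q., and Su, W. J. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.
- Hong, W. and Ling, S. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. *JMLR*, 2024.
- Lu, J. and Steinerberger, S. Neural collapse under cross-entropy loss. *Applied and Computational Harmonic Analysis*, 2022.
- Menon, A. K., et al. Long-tail learning via logit adjustment. *ICLR*, 2021.
- Mixon, D. G., Parshall, H., and Pi, J. Neural collapse with unconstrained features. *Sampling Theory, Signal Processing, and Data Analysis*, 2022.
- Nguyen, T., Aeron, S., Brown III, D. R., and Ishwar, P. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
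- Papyan, V., Han, X. Y., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 2020.
- Thrampoulidis, C., Kini, G. R., Vakilian, V., and Behnia, T. Imbalance trouble: Revisiting neural-collapse geometry. *NeurIPS*, 2022.
- Wang, F., Xiang, X., Cheng, J., and Yuille, A. L. NormFace: L2 hypersphere embedding for face verification. *ACM Multimedia*, 2017.
- Xie, L., Yang, Y., Cai, D., and He, X. Neural collapse inspired attraction-repulsion-balanced loss for imbalanced learning. *Neurocomputing*, 2023.
- Yang, Y., et al. Inducing neural collapse in imbalanced learning: Do we really need a learnable classifier at the end of deep neural network? *NeurIPS*, 2022.
- Yaras, C., Wang, P., Zhu, Z., Balzano, L., and Qu, Q. Neural collapse with normalized features: A geometric analysis over the Riemannian manifold. *NeurIPS*, 2022.
- Zhou, X., Liu, X., Zhai, D., Jiang, J., Gao, X., and Ji, X. Prototype-anchored learning for learning with imperfect annotations. *ICML*, 2022.

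# Appendix

## A Proof for Theorems and Lemmas

Write $L_{yj}=z_y^\top w_j$. An average over a set of classes, written $\operatorname{avg}$, is always unweighted.

### A.1 Proof for Lemma 3.1

Relax the problem by allowing vectors of norm at most one in any dimension. The loss is convex in the feature, so replacing the features of a class by their mean cannot increase it. The relaxed objective $F$ is then a smooth convex function of the Gram matrix $G$ of $(z_1,\dots,z_k,w_1,\dots,w_k)$. The constraints are $G\succeq0$ and $G_{ii}\le1$, and Slater's condition holds.

Since $\partial F/\partial L_{yj}=-s\Gamma_{yj}$, the KKT conditions give $\lambda,\mu\ge0$ with
$$
Y=\begin{pmatrix}\operatorname{diag}\lambda&-\Gamma\\-\Gamma^\top&\operatorname{diag}\mu\end{pmatrix}\succeq0,\qquad YG=0 .
$$
These imply (2) and (1), respectively. As $\Gamma_{yy}>0$, all multipliers are positive, so all vectors have unit norm by complementary slackness.

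The rows of $\Gamma$ sum to zero. By (1), all vectors therefore lie in the span of the differences $w_i-w_j$, which has dimension at most $k-1$. Hence the relaxed and original optimal values agree. The prototypes and class means of any original minimizer form a relaxed minimizer. The class means thus have unit norm, so the features in each class coincide. ∎

#### A.1.1 Consequences of the Optimality Condition

Put $U=\sum_j\mu_j$ and $r_y=\sum_{j\ne y}f_{yj}m_{yj}/\varphi_y$. Summing the equations (1), and taking their inner products with $z_y$ and $w_j$, gives
$$
\sum_j\mu_jw_j=0,\qquad \lambda_y=\varphi_yr_y,\qquad \sum_y\lambda_y=U. \tag{4}
$$
In particular, $\mu_j\le U/2$ and $0<r_y\le2$. The quantity $u_y+sr_y$ is the entropy of the distribution $(f_{yj}/\varphi_y)_{j\ne y}$, so
$$
u_y\le\log(k-1)-sr_y. \tag{5}
$$

Taking $\zeta=\xi=e_y$ in (2) gives
$$
\varphi_y^2\le\lambda_y\mu_y,\qquad\text{and hence}\qquad \varphi_y\le2\mu_y,\qquad \sum_y\varphi_y\le U. \tag{6}
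$$
Next take $\xi=e_j-(\mu_j/U)\mathbf 1$ and optimize over $\zeta$. Separately, take $\zeta=e_j$ and optimize over $\xi$. This gives
$$
\sum_y\frac{\Gamma_{yj}^2}{\lambda_y}\le\mu_j\Big(1-\frac{\mu_j}{U}\Big),\qquad \sum_i\frac{\Gamma_{ji}^2}{\mu_i}\le\lambda_j. \tag{7}
$$

For $i\ne j$, define
$$
D_{ij}=\sum_{y\ne i,j}(f_{yi}-f_{yj})\log\frac{f_{yi}}{f_{yj}}\ \ge\ \sum_{y\ne i,j}\big(\sqrt{f_{yi}}-\sqrt{f_{yj}}\big)^2 .
$$
Subtract the equations (1) for $w_i$ and $w_j$, and take the inner product with $w_i-w_j$:
$$
\tfrac12(\mu_i+\mu_j)\|w_i-w_j\|^2+D_{ij}/s=(\varphi_i+f_{ij})m_{ij}+(\varphi_j+f_{ji})m_{ji}.
$$
The right side is at most $2(\varphi_i+\varphi_j)\|w_i-w_j\|$. Therefore
$$
\|w_i-w_j\|\le\frac{4(\varphi_i+\varphi_j)}{\mu_i+\mu_j},\qquad D_{ij}\le4s(\varphi_i+\varphi_j). \tag{8}
$$

Finally, let $A$ be a set of at least two classes, with mean prototype $\bar w_A$ and mean feature $\bar z_A$. Put $b_A=\sqrt{1-\|\bar w_A\|^2}$ and, for $y\in A$, put $g_y=(w_y-\bar w_A)^\top z_y$. Note that $\operatorname{avg}_A\|w_y-\bar w_A\|^2=b_A^2$. Jensen's inequality and Cauchy–Schwarz give, for any configuration of unit vectors,
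$$
u_y\ge\log(|A|-1)-\frac{s|A|}{|A|-1}\,g_y,\qquad \operatorname{avg}_A g_y\le b_A\sqrt{1-\|\bar z_A\|^2}. \tag{9}
$$

### A.2 Proof for Theorem 4.1

We must show that $\varphi_y\le C_0k\pi_{\max}e^{-s}$. For $s<200$, this follows from $\varphi_y\le\pi_{\max}$. Assume $s\ge200$, choose $j$ maximizing $\mu_j$, and put $\eta=\mu_j/U$. By (6), it suffices to show that $\mu_j=O(k\pi_{\max}e^{-s})$. Equation (1) gives
$$
\mu_j=\varphi_jL_{jj}-\sum_{y\ne j}f_{yj}L_{yj}. \tag{10}
$$

**Case 1: $\eta\le0.49$.** Fix $y\ne j$, and write $f_{yi}=K_ye^{sL_{yi}}$ for $i\ne y$. By (4), the $\mu$-weighted mean of $L_{yi}$ over $i\ne y$ is $-c_y$, where
$$
c_y=\frac{\mu_yL_{yy}}{U-\mu_y}\le\frac{\eta}{1-\eta}.
$$
Jensen's inequality yields
$$
K_ye^{-sc_y}\le\frac{\sum_{i\ne y}\mu_if_{yi}}{U-\mu_y}\le2\eta\varphi_y .
$$
Since $xe^{-sx}\le1/(es)$ for every real $x$, we obtain $f_{yj}(-L_{yj}-c_y)\le\eta\varphi_y/s$.

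Sum over $y$, and use (6) and (10). Then apply Cauchy–Schwarz and (7):
$$
\Big(1-\frac1s\Big)\mu_j\le\varphi_j+\frac{\eta}{1-\eta}\sum_{y\ne j}f_{yj}
\le\sqrt{\mu_j(1-\eta)}\,\sqrt{\lambda_j+\frac{(U-\lambda_j)\eta^2}{(1-\eta)^2}} .
$$
Squaring and using $U\eta=\mu_j$ gives
$$
(1-\eta)(1-2/s)\mu_j\le(1-2\eta)\lambda_j+\eta\mu_j .
$$
As $1-2\eta\ge0.02$, this implies $\lambda_j\ge(1-100/s)\mu_j$. By (6),
$$
r_j=\lambda_j/\varphi_j\ge\sqrt{\lambda_j/\mu_j}\ge1-100/s .
$$
Now (5) gives $\varphi_j\le\pi_je^{u_j}\le k\pi_je^{100-s}$. Also $\mu_j\le2\lambda_j\le4\varphi_j$, which proves the claim in this case.

**Case 2: $\eta>0.49$.** Put $\Delta_y=\|w_y+w_j\|$ for $y\ne j$. By (4) and (7),
$$
\sum_{y\ne j}\mu_y\Delta_y^2=2U-4\mu_j\le0.04U,
$$
$$
\sum_{y\ne j}(f_{yj}+f_{jy})=\sum_y|\Gamma_{yj}|\le U\sqrt{\eta(1-\eta)}\le\frac U2 .
$$
We also have $\sum_{y\ne j}f_{jy}^2/\mu_y\le\lambda_j\le U$ by (7). Since $f_{yj}\le\varphi_y\le2\mu_y$, we have $\sum_{y\ne j}f_{yj}^2/\mu_y\le2\sum_{y\ne j}f_{yj}\le U$. Cauchy–Schwarz therefore gives
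$$
\sum_{y\ne j}(f_{yj}+f_{jy})\Delta_y\le0.4U .
$$

Observe that $m_{yj}\ge-2L_{yj}-\Delta_y$ and $m_{jy}\ge2L_{jj}-\Delta_y$. Together with (10), these imply
$$
\sum_{y\ne j}\big[f_{yj}(m_{yj}-1)+f_{jy}(m_{jy}-1)\big]\ge2\mu_j-0.4U-0.5U\ge0.08U .
$$
Each flow satisfies $f_{ab}\le\pi_{\max}e^{-sm_{ab}}$, so $f_{ab}(m_{ab}-1)\le\pi_{\max}e^{-s}$. Hence $\mu_j\le U\le25k\pi_{\max}e^{-s}$.

The last assertion of the theorem follows from $e^{-s\gamma_y}\le e^{u_y}=(1-p_y)/p_y$. ∎

### A.3 Proof for Theorem 4.2

We need two lemmas. The first shows that a typical class has no unusually close competitor, even when all class sizes are distinct.

**Lemma A.1.** *Let $\alpha=0$, $s\ge\max(2,\log k)$ and $\Phi=C_0k\pi_{\max}e^{-s}$. Then*
$$
\sum_y\max_{j\ne y}f_{yj}=O(s^2\Phi).
$$

*Proof.* Theorem 4.1 gives $\varphi_y\le\Phi$. Thus some class $i$ has inflow $\sum_{y\ne i}f_{yi}\le\Phi$. Comparing any other class with $i$ through (8) shows that every inflow is $O(s\Phi)$.

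Also $\ell_y\le\log k+2s\le3s$, and $\ell_y\le2(1-p_y)$ when $p_y\ge1/2$. Consequently $\pi_y\ell_y\le6s\Phi$.

Swap the prototypes and features of two classes $i,j$. This changes $F$ by $(\pi_i-\pi_j)(\ell_j-\ell_i)$. The same change equals a first-order term plus $\sum_y\pi_y\operatorname{KL}(P_y\|P'_y)$, where $P_y,P_y'$ are the softmax distributions before and after the swap. The first-order term is nonnegative, by optimality over the convex set of Gram matrices. The rows $y\ne i,j$ contribute exactly $D_{ij}$ to the second term. Thus
$$
0\le D_{ij}\le(\pi_i-\pi_j)(\ell_j-\ell_i). \tag{11}
$$
In particular, we can order the classes so that $\pi$ is nonincreasing and $\ell$ is nondecreasing.

Split the classes with $\pi_y>e^{-s}$ into $O(s)$ consecutive blocks within which frequencies differ by at most a factor two. Put the remaining classes into one more block. For every block $j_1,\dots,j_n$, we have $\pi_{j_1}\ell_{j_n}=O(s\Phi)$.

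For such a block, define $x_t\in\mathbb R^k$ by $x_t(y)=\sqrt{f_{yj_t}}$ for $y\ne j_t$. Fill the missing coordinate by $x_1(j_1)=0$ and $x_t(j_t)=x_{t-1}(j_t)$ for $t\ge2$. Then
$$
\|x_{t+1}-x_t\|\le\sqrt{D_{j_tj_{t+1}}}+\sqrt{D_{j_{t-1}j_{t+1}}},
$$
where the last term is replaced by $\sqrt\Phi$ when $t=1$. By (11), Cauchy–Schwarz and telescoping,
$$
\|x_1\|+\sum_t\|x_{t+1}-x_t\|\le O(\sqrt{s\Phi})+3\sqrt{\pi_{j_1}\ell_{j_n}}=O(\sqrt{s\Phi}).
$$
The left side bounds the norm of the coordinatewise maximum of the $x_t$. Square this bound and sum over the $O(s)$ blocks. ∎

The second lemma bounds the force on almost every prototype from below.

**Lemma A.2.** *Let $s=\beta\log k$ and $\pi_{\max}=k^{-1+o(1)}$, and let all $\alpha_y\le0$. Outside a set of $o(k)$ classes, $\mu_j\ge\mu_*$, where $\mu_*=k^{-o(1)}/(e^s+k)$.*

*Proof.* **Step 1: groups of similar classes.** The classes with $\pi_y\ge1/(10k)$ have total frequency at least $0.9$. Partition them according to a grid of side $1/s$ in the coordinates
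$$
\big(\log\pi_y,\ \max(\alpha_y,-3s)\big).
$$
There are $O(s^4)$ groups. Call a group *large* if its total frequency is at least $s^{-5}$. Large groups have total frequency at least $0.9-o(1)$, and each contains $k^{1-o(1)}$ classes.

**Step 2: an exchange argument.** Let $A$ be a large group. Put $b=b_A$ and $u_0=\log(k-1)-sb$. For $y\in A$, replace $(w_y,z_y)$ by $(\bar w_A+be_y,\ e_y)$, where the $e_y$ are orthonormal and orthogonal to all existing vectors.

Each class in $A$ now has $u_y=u_0$. By Jensen's inequality, no loss outside $A$ increases. Lemma 3.1 and the convexity of $\psi_y$ therefore give, for the original minimizer,
$$
\sum_{y\in A}\pi_y\psi_y'(u_0)(u_y-u_0)\le0 .
$$
The function $\log\psi_y'$ is $1$-Lipschitz in both $u$ and $\alpha_y$. Since $u_0\ge-s$, truncating $\alpha_y$ at $-3s$ changes $\log\psi'_y(u_0)$ by at most $e^{-2s}$. Hence the weights in this sum equal $\omega(1+O(1/s))$, where $\omega$ is any one of them. As $|u_y-u_0|\le3s$, we obtain
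$$
\operatorname{avg}_Au_y\le u_0+O(1).
$$
On the other hand, (9) gives $u_y\ge\log k-sg_y-o(s)$ for every $y\in A$. Combining these bounds with the second part of (9),
$$
b-o(1)\le\operatorname{avg}_Ag_y\le b\sqrt{1-\|\bar z_A\|^2}. \tag{12}
$$

**Step 3: some large group is spread out.** Put $b_0=\min(1,1/\beta)/50$, and suppose that every large group has $b<b_0$. By Markov's inequality, at least $96\%$ of each such group satisfies $g_y\le\|w_y-\bar w_A\|\le5b_0$. These classes have total frequency at least $0.85$ for large $k$.

For each of them, $u_y\ge\log k-5sb_0-o(s)\to\infty$. Since $\alpha_y\le0$,$$
\varphi_y=(1-o(1))\pi_y .
$$
By (5), they also satisfy $r_y\le0.1+o(1)$. Every other class has $\varphi_y(r_y-1)\le\pi_y$. Thus
$$
U-\sum_y\varphi_y=\sum_y\varphi_y(r_y-1)\le-0.9\cdot0.85+0.15+o(1)<0,
$$
contradicting (6). Fix a large group $A$ with $b\ge b_0$. By (12), $\|\bar z_A\|=o(1)$.

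**Step 4: this group sends flow to every prototype.** We have $\operatorname{avg}_Ag_y^2\le b^2$, so (12) shows that $g_y$ has mean $b+o(1)$ and variance $o(1)$ over $A$. The quantities $u_y-\log k+sg_y$ are uniformly at least $-o(s)$, and their mean is at most $O(1)$. Hence there is $A'\subseteq A$ of size $(1-o(1))|A|$ on which
$$
g_y=b+o(1),\qquad u_y=u_0+o(s).
$$
On $A'$, it follows that $\varphi_y=\omega k^{o(1)}$. Also $\|\bar z_{A'}\|=o(1)$.

For every $j\notin A'$,
$$
\operatorname{avg}_{A'}m_{yj}=\operatorname{avg}_{A'}g_y+(\bar w_A-w_j)^\top\bar z_{A'}=b+o(1).
$$
Jensen's inequality now gives, uniformly in $j$,
$$
\sum_{y\in A'}f_{yj}\ge|A'|\,\omega k^{-o(1)}e^{-sb-u_0}=\omega k^{-o(1)}. \tag{13}
$$

**Step 5: from flow to force.** Since $\pi_y\ge1/(10k)$ on $A$, $\alpha_y\le0$ and $b\le1$, we have
$$
\omega\ge\frac{1}{20(e^s+k)} .
$$
For $j\in A'$, (6) already gives $\mu_j\ge\omega k^{-o(1)}$.

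Let $B$ consist of the $\lceil k/\log k\rceil$ classes outside $A'$ with the smallest $\mu_j$. If there are not that many, declare all classes outside $A'$ exceptional, and we are done. Otherwise apply (2) to the indicators of $A'$ and $B$. By (13) and $\lambda_y\le2\varphi_y$,
$$
\big(|B|\,\omega k^{-o(1)}\big)^2\le\omega k^{1+o(1)}\sum_{j\in B}\mu_j .
$$
So $\operatorname{avg}_B\mu_j\ge\omega k^{-o(1)}$. Every class outside $A'\cup B$ has at least this force. Take $B$ as the exceptional set. ∎

**Completing the proof.** Let $E$ be the exceptional set of Lemma A.2. For $i,j\notin E$, inequality (8) gives
$$
\|w_i-w_j\|\le\frac{2(\varphi_i+\varphi_j)}{\mu_*}. \tag{14}
$$
Since $\varphi_y\le\pi_y$, this proves (b).

Part (a) is vacuous for large $k$ unless $\beta>1$, so assume $\beta>1$. Theorem 4.1 shows that $p_y\to1$ uniformly over the classes with $\pi_y\ge k^\delta e^{-s}$. By Lemma A.1 and Markov's inequality, all but $o(k)$ classes satisfy
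$$
\pi_yp_ye^{-s\gamma_y}=\max_{j\ne y}f_{yj}\le k^{-1+o(1)}e^{-s}.
$$
This is the required lower bound on $\gamma_y$.

For the upper bound, let $T=\{y\notin E:\varphi_y\le\mu_*/s\}$. If $|T|\le1$, add it to the exceptional set. Otherwise, (14) gives each $y\in T$ a competitor with $m_{yj}\le4/s$, so $p_y\le1/(1+e^{-4})$. For large $k$, no class with $\pi_y\ge k^\delta e^{-s}$ can then belong to $T$. Every remaining class in (a) therefore satisfies
$$
k^{-o(1)}e^{-s}\le\varphi_y\le k\pi_ye^{-s\gamma_y},
$$
which is the upper bound. ∎

Corollary 4.3 follows because its frequencies are $\pi_y=k^{-1-\theta y/k+o(1)}$. Let $\delta$ tend to zero sufficiently slowly, and use $\gamma_i\le\|w_i-w_j\|$ for the collapsed classes.

### A.4 Proof for Theorem 4.4

**The elementary cases.** Suppose $\beta<1$. By (9), every set containing a fixed positive fraction of the classes has
$$
\operatorname{avg}u_y\ge(1-\beta-o(1))\log k .
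$$
Thus only $o(k)$ classes can have $u_y\le\frac12(1-\beta)\log k$, which proves (b).

Suppose instead that $a\le1$ and $\beta>1$. The orthonormal configuration $w_y=z_y=e_y$ gives $F\le k^{1-\beta}$. Since $\pi_{\min}\ge1/(k(1+\log k))$, this proves (a).

It remains to treat $a>1$ and $\beta\ge1$. Here $\pi_y=\Theta(y^{-a})$. Put
$$
\kappa=1/\beta,\qquad t_0=\sqrt{1-\kappa^2}.
$$
The condition $\beta>\beta_*$ is equivalent to $t_0>(a-1)\kappa$.

**Step 1: an inequality.** For $v,q\in[0,1]$, put $g(v,q)=\sqrt{(1-v^2)(1-q^2)}$. Let $h\in(0,1]$ solve $\kappa(1-h^2)=ht_0$. Expanding both sides verifies that
$$
1-v^2+h^2(v+t_0)^2=(t_0+h\kappa)^2-(1-h^2)(v-h\kappa)^2 .
$$
By Cauchy–Schwarz, it follows that
$$
g(v,q)+h\big[(v+t_0)q-\kappa\big]\le t_0. \tag{15}
$$
At $(v,q)=(h\kappa,h)$, we have $(v+t_0)q=\kappa$ and $g(v,q)=t_0$.

**Step 2: a construction.** We claim that whenever $t,v,q\in(0,1)$ and $(v+t)q=\kappa$, the optimal loss satisfies
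$$
F\le(1+\log k)^2\exp\Big(-s\min\big\{g(v,q),\ (a-1)\kappa+\sqrt{1-t^2}-\kappa\big\}\Big). \tag{16}
$$

Put $x_y=\log y/\log k$ and $v_y=-t+(1-x_y)(v+t)$. For orthonormal $e_0,\dots,e_k$ and numbers $q_y\in[0,q]$ chosen below, set
$$
w_y=v_ye_0+\sqrt{1-v_y^2}\,e_y,\qquad z_y=q_ye_0+\sqrt{1-q_y^2}\,e_y .
$$
Lemma 3.1 allows this configuration as a competitor.

Since $\beta(v+t)q_y\le1$, we have $e^{sv_jq_y}\le e^{-stq_y}k/j$. Summing over $j$ and choosing the best $q_y$ gives
$$
e^{u_y}\le k(1+\log k)e^{-sH(v_y)},
$$
where
$$
H(r)=\max_{0\le q'\le q}\Big[(r+t)q'+\sqrt{1-r^2}\sqrt{1-q'^2}\Big].
$$
For $r\in[-t,v]$, the constraint $q'\ge0$ may be dropped. Lagrange duality for the constraint $q'\le q$ then gives
$$
H(r)=\min_{\nu\ge0}\Big[\nu q+\sqrt{1+(t-\nu)^2+2r(t-\nu)}\Big].
$$
This is a minimum of concave functions, so $H$ is concave. Since $H(-t)=\sqrt{1-t^2}$ and $H(v)\ge\kappa+g(v,q)$,
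$$
H(v_y)\ge x_y\sqrt{1-t^2}+(1-x_y)\big(\kappa+g(v,q)\big).
$$
Now use $\ell_y\le e^{u_y}$, $k=e^{s\kappa}$ and $\pi_y\le y^{-1}e^{-s(a-1)\kappa x_y}$. Summing over $y$ proves (16).

**Step 3: above the threshold.** Suppose $t_0>(a-1)\kappa$, so that $h<1$. Take $v=h\kappa$, take $t$ slightly smaller than $t_0$, and put $q=\kappa/(v+t)$. By continuity, $g(v,q)>(a-1)\kappa$. Also $\sqrt{1-t^2}>\kappa$.

Both terms in the minimum in (16) therefore exceed $(a-1)\kappa$. Hence $F\le k^{-(a-1)-c'}$ for some $c'>0$ and all large $k$. Since $\frac1k\sum_y\ell_y=O(k^{a-1}F)$, part (a) follows.

**Step 4: below the threshold.** Suppose $t_0<(a-1)\kappa$. Take $t$ slightly larger than $t_0$. Put $v=h\kappa$ if $\kappa<1$, and $v=1-t/2$ if $\kappa=1$. With $q=\kappa/(v+t)$, both terms in (16) exceed $t_0$. So for some fixed $\varepsilon>0$ and all large $k$,
$$
F\le e^{-s(t_0+2\varepsilon)}. \tag{17}
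$$

Choose $c\in(0,1)$ such that $\sqrt{1-(1-c)^2\kappa^2}\le t_0+\varepsilon$. Suppose that, along a subsequence, a fixed positive fraction of the classes has $p_y>k^{-c}$. Let $A=\{1,\dots,\lceil\log k\rceil\}$, and let $B$ be the set of those classes that lie outside $A$.

Every $y\in B$ has $u_y<c\log k$. By (9), $b_B\ge(1-c)\kappa-o(1)$, and so
$$
\|\bar w_B\|\le t_0+\varepsilon+o(1).
$$

Now put $v=\|\bar w_A\|$ and $q=\|\bar z_A\|$. Counting only competitors in $A$, inequality (9) gives
$$
s^{-1}\operatorname{avg}_Au_y\ge-g(v,q)-o(1).
$$
Counting only competitors in $B$, Jensen's inequality gives $u_y\ge\log|B|-s(w_y-\bar w_B)^\top z_y$ for $y\in A$. Averaging and using (9),
$$
s^{-1}\operatorname{avg}_Au_y\ge\kappa-g(v,q)-(v+t_0)q-\varepsilon-o(1).
$$
Combine these two bounds with weights $1-h$ and $h$. By (15), some $y\in A$ has
$$
u_y\ge-s(t_0+\varepsilon+o(1)).
$$
Its frequency is $k^{-o(1)}$, so $F\ge\pi_y\ell_y\ge e^{-s(t_0+\varepsilon+o(1))}$. This contradicts (17) and proves (b). ∎

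### A.5 Proof for Theorem 4.5

Let $\bar w$ be the mean of all prototypes. In any configuration of unit vectors,
$$
\operatorname{avg}_y\operatorname{avg}_{j\ne y}m_{yj}=\sigma\operatorname{avg}_y(w_y-\bar w)^\top z_y\le\sigma\sqrt{1-\|\bar w\|^2}\le\sigma. \tag{18}
$$
Equality forces $\bar w=0$ and $z_y=w_y$. Thus $\gamma_{\min}\le\sigma$, with equality exactly at a regular simplex with $z_y=w_y$. In particular, 2 implies 1.

**1 implies 3.** At the simplex, $f_{yj}=\varphi_y/(k-1)$, so (1) reads
$$
\mu_jw_j=\sigma\varphi_jw_j-\frac1{k-1}\sum_y\varphi_yw_y .
$$
The last sum is parallel to every $w_j$. Since $k\ge3$, it vanishes. Every linear relation among the vertices of a centered simplex has equal coefficients, so
$$
\varphi_y=\frac{(k-1)\pi_y}{e^{s\sigma+\alpha_y}+k-1}
$$
does not depend on $y$. This is condition 3.

**3 implies 2.** Put $u_0=\log(k-1)-s\sigma$. Condition 3 says that $\pi_y\psi_y'(u_0)$ is a positive constant $\omega$. By convexity, Jensen's inequality and (18),
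$$
F-\sum_y\pi_y\psi_y(u_0)\ge\omega\sum_y(u_y-u_0)\ge\omega s\sum_y\big(\sigma-\operatorname{avg}_{j\ne y}m_{yj}\big)\ge0 .
$$
The simplex attains equality. Conversely, equality forces $\bar w=0$, $z_y=w_y$, and equal values $m_{yj}$ over $j\ne y$. Hence every minimizer is the simplex.

**Penalizing margins.** Condition 3 can hold with all $\alpha_y\le0$ exactly when some $c$ satisfies
$$
c\pi_{\min}>k-1\qquad\text{and}\qquad c\pi_{\max}\le e^{s\sigma}+k-1 .
$$
This is equivalent to (3).

**LDAM.** With $x=\pi_y^{-1/4}$, condition 3 requires $x^4(e^{s\sigma-Cx}+k-1)$ to take the same value for all classes. The derivative of this function is
$$
x^3\big[(4-Cx)e^{s\sigma-Cx}+4(k-1)\big].
$$
The bracket first decreases and then increases, so it has at most two positive zeros. By Rolle's theorem, at most three distinct class sizes can satisfy the condition. ∎
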